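# Calibration from Compression: Loss-Optimal Quantized Transformers Are Semantically Calibrated on Arbitrary Facts

Claude

*Autonomous unpublished manuscript*

## Abstract

Base language models are trained to predict tokens, yet the frequencies of their sampled answers are often calibrated at the level of meaning. Nakkiran et al. (2025) conjectured that this happens when a model can anticipate its own answers and has exhausted the easy improvements to its loss. We prove semantic calibration without assuming self-knowledge, for two models of arbitrary factual data. In the first, any list of facts, with any frequencies, is matched to names at random. In the second, text quotes a random database with approximately known frequencies; this includes multi-hop recall. In both, the text is generated from the facts by a circuit much smaller than the network.

The network is a quantized transformer without normalization, whose depth, width and MLP expansion factor are large. We assume that training nearly minimizes its population loss. We show that, on average over facts and prompts, its sampling distribution is close to the **Bayes posterior given its own weights**. This holds even when the network is too small to store the facts. Consequently it is calibrated on exponentially many concepts at once, and no computation on its weights appreciably beats its plurality answer. If post-training uses few bits, any gain in sampling accuracy comes with essentially as much overconfidence.

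## 1 Introduction

Ask a language model the same question many times and group the responses by meaning. The frequency of the most common answer is a natural confidence score. Nakkiran et al. (2025) found that this score is calibrated for base models answering directly, with no visible dependence on model scale. They also found that post-training and mathematical chain-of-thought can destroy the effect.

Their explanation is that a miscalibrated model could lower its loss by reweighting its answers. To do so token by token, it needs to know its own semantic confidence during generation. They prove the connection to the loss and give a circuit for the reweighting. That the model has this self-knowledge, and that training makes use of it, remain hypotheses.

For classifiers, the corresponding argument can be completed. Recalibration costs a few extra neurons, so loss minimizers are calibrated at all but a few sizes (Błasiok et al., 2024). A language model does not output its semantic confidence, and estimating it by sampling *multiplies* the computation. The same argument then bounds miscalibration by the benefit of a much larger network, which may be all of the remaining loss.

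We count information instead. Sampling from a model, pooling its answers and recalibrating them requires almost no information beyond the weights. Suppose that the architecture can already match every predictor with the same number of bits. Then none of these operations can improve a loss minimizer, however expensive they are. Our main technical work is to prove this property for arbitrary facts, meaning facts that cannot be inferred from the name of their subject.

**Summary of Contributions.** Our results concern near-minimizers of population loss, for the data models and transformers of Section 2.

- The model approximately samples from the posterior of an observer who sees all its weights and has unlimited computation. The observer may also receive advice that is short relative to the weights (Theorem 7).
- This gives semantic calibration at every sufficiently large size, with no exceptional sizes and no complexity bound on the concepts (Corollary 11). It also limits probing, test-time computation and post-training (Corollaries 12 and 13).
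- The proof rests on two coding theorems. One table lookup per token attains the information-theoretic loss limit (Theorem 9). A transformer can use nearly all of its bits as that table (Theorem 10).

To our knowledge, this is the first proof that loss-minimizing transformers are semantically calibrated in a regime where they remain far from the data and doubling their size still helps greatly.

**Organization.** Section 2 defines the setting. Section 3 states the mechanism, and Section 4 derives its consequences. Appendix A discusses earlier work, and Appendix C contains the proofs.

## 2 Semantic Calibration and Arbitrary Facts

### 2.1 Notation and Setup

Logarithms are natural unless marked otherwise. A document consists of a prompt $x$ and a response $y$, each of fixed length, over a vocabulary $\mathcal V$. An integer $m\ge2$ bounds $|\mathcal V|$, the document length, and several quantities introduced below. Circuits are Boolean, and their size includes their inputs. A circuit outputs a distribution as a list of nonnegative integers to be normalized.

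**Worlds and training.** A *world* $\omega$ is a random element of a finite set. It determines a distribution $\mathcal D_\omega$ on documents, and hence the next-token loss
$$\mathcal L_\omega(p)=\mathbb E_{(x,y)\sim\mathcal D_\omega}[-\ln p(y\mid x)].$$
Training produces weights $\theta$, which may depend on $\omega$ in any way. Given $\omega$, test documents are independent of training. We call training *$\gamma$-optimal* if
$$\mathbb E\Big[\mathcal L_\omega(p_\theta)-\min_{\theta'}\mathcal L_\omega(p_{\theta'})\Big]\le\gamma,$$
where the minimum is over the same fixed architecture.

**Concepts.** Following Nakkiran et al., a *collapsing function* $B$ assigns a class $B_x(z)$ to each response $z$. Let $\pi_x$ be the law of $B_x(z)$ for $z\sim p_\theta(\cdot\mid x)$. Let $k^*$ be its most likely class, with ties broken by a fixed rule.

**Definition 1 (Calibration error).** For a fixed partition of $[0,1]$ into intervals $I_1,\dots,I_J$, let
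$$\mathrm{ECE}_J(B)=\sum_{j=1}^J\Big|\mathbb E_{\mathcal D_\omega}\big[(\mathbf 1\{B_x(y)=k^*\}-\pi_x(k^*))\,\mathbf 1\{\pi_x(k^*)\in I_j\}\big]\Big|.$$
This is the error of one trained model in one world.

### 2.2 Two Models of Arbitrary Facts

**Definition 2 (Named facts).** Fix the following, arbitrarily:

- $F$ distinct strings of equal length, called *names*.
- $K\le m$ *profiles* $r_1,\dots,r_K$, each a distribution on question–response pairs $(q,y)$. A circuit of size $m$ computes the next-token distribution of $r_k$ from $k$ and the prefix.
- $F$ *facts* $(\nu_i,k_i)$, where $k_i\in[K]$, $\nu_i\ge0$ and $\sum_i\nu_i=1$.

The world is a uniformly random matching of facts to names. Write $(\nu_e,k_e)$ for the fact matched to $e$. To generate a document, choose $e$ with probability $\nu_e$, draw $(q,y)\sim r_{k_e}$, and set $x=(e,q)$. For this model we put $\zeta=0$.

A profile might describe all the ways of asking for a birthplace and answering "Paris." There can be exponentially many phrasings and names. The frequencies may follow any law, and a name does not reveal its frequency.

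The second model permits exponentially many answers, and responses that depend on many facts.

**Definition 3 (Quoted facts).** The world is uniform on $\{0,1\}^F$, and $0,1\in\mathcal V$. Given a prefix, a circuit of size $m$ returns either a next-token distribution or an address $j$. In the latter case the next token is $\omega_j$. Addresses strictly increase along every document.

Let $\nu_j(\omega)$ be the probability that the response quotes address $j$. We assume fixed numbers $\bar\nu_j\ge0$ with
$$\sum_j\bar\nu_j\le m,\qquad \mathbb E\sum_j|\nu_j(\omega)-\bar\nu_j|\le\zeta.$$
We also assume that a circuit of size $m$ computes the rank of $j$ in a nonincreasing ordering of $\bar\nu$.

**Example 4 (Multi-hop recall).** There are $2^b$ entities, $2^a$ relations, and independent uniformly random tables $g_1,\dots,g_h$. The prompt contains a uniform entity $e_0$ and independent uniform relations $u_1,\dots,u_h$. The response lists $e_i=g_i(u_i,e_{i-1})$ for $i=1,\dots,h$. This satisfies Definition 3 with $m=\mathrm{poly}(a,b,h)$ and $\zeta=hb/\sqrt{2^a-1}$ (Appendix C.4).

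### 2.3 Transformers

**Definition 5 (Architecture).** Token and position embeddings are summed in $\mathbb R^d$. Each of $L$ residual blocks applies causal multi-head softmax attention, with four $d\times d$ matrices, followed by an MLP with $f$ neurons:
$$v\mapsto v+W_{\rm out}\,\mathrm{ReLU}(W_{\rm in}v+b).$$
The logits are $Uv/d$. Arithmetic is exact, and there is no normalization.

All $P$ parameters lie in a set $\mathcal A\supseteq\{-1,0,1\}$ of at most $m$ multiples of $2^{-m}$ in $[-2^m,2^m]$. We take $m\ge\ln P$ and write
$$S=P\ln|\mathcal A|,\qquad \Gamma=\min(L,\ d,\ f/d).$$

Thus $S$ is the description length of the weights. Ternary, integer and floating-point weights are all allowed.

## 3 Theoretical Mechanism

### 3.1 Overview

The argument has three steps.

**(A)** A predictor holding $S$ nats about the world has loss at least a rate–distortion limit, whatever its computation. A small program with one lookup per token nearly attains this limit.

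**(B)** A transformer with $S$ nats of weights can implement such a program with a table of nearly $S$ nats. Every loss minimizer therefore nearly attains the limit, although it need not resemble our program.

**(C)** The Bayes posterior given the weights obeys the same limit. So its loss is close to the transformer's, and the difference between these two losses is exactly a KL divergence.

### 3.2 Loss Minimizers Sample from Their Own Posterior

**Definition 6 (Posterior gap).** *Advice of length $t$* is a random variable $T$ with at most $e^t$ values. It may depend arbitrarily on $(\omega,\theta)$, but not on the test document. Let $\bar p(\cdot\mid x,\theta,T)$ be the conditional law of the true response, with the world unknown. The *posterior gap* is
$$\Delta=\mathbb E\,\mathrm{KL}\big(\bar p(\cdot\mid x,\theta,T)\,\big\|\,p_\theta(\cdot\mid x)\big).$$

**Theorem 7 (Main).** *There is an absolute constant $c$ such that the following holds. Let the data satisfy Definition 2 or 3, and let the architecture satisfy Definition 5. Suppose that $0<\varepsilon\le1$ and $\Gamma\ge(m/\varepsilon)^c$. For every $\gamma$-optimal training rule and all advice of length $t$,*
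$$\Delta\ \le\ \gamma+\varepsilon+2\zeta+\frac{mt}{S}.$$

The divergence is between distributions on entire responses. No relation between $S$ and the number of facts is required.

### 3.3 How Much Computation Does Recall Need?

**Definition 8 (One-probe program).** A one-probe program of size $s$ has a table of $G$ words of $w\le s$ bits, and two circuits of size at most $s$. The first maps a prefix to a table address. The second maps the prefix and the addressed word to a next-token distribution. The program's *space* is $Gw\ln2$.

**Theorem 9 (One probe suffices).** *For either data model and $0<\eta\le1/32$, there are $s=\mathrm{poly}(m/\eta)\ge m$, a number $\mathcal L_*$, and a convex nonincreasing function $D:[0,\infty)\to[0,m]$ with these properties.*

*(a) For every finite-valued $M$ that is independent of the test document given $\omega$,*
$$H(y\mid x,M)\ge\mathcal L_*+D\big(I(\omega;M)+s\big)-\zeta.$$

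*(b) For every $R\in[1,e^{2m}]$, one can assign to each world a one-probe program of size $s$ and space at most $(1+10\eta)R+s$, with expected loss at most*
$$\mathcal L_*+D(R)+11\eta\ln(2m/\eta)+\zeta.$$

Here $\mathcal L_*$ is the expected loss of the true distribution. The main difficulty is part (b) for named facts. The program cannot afford a list of the names it knows, and its encoding must waste only a vanishing fraction of its space.

### 3.4 How Much Can a Transformer Store?

**Theorem 10 (Nearly every bit is usable).** *There is an absolute constant $c_1$ such that the following holds for $s\ge m$, $0<\eta\le1/32$ and $\Gamma\ge(s/\eta)^{c_1}$. For every one-probe program $Q$ of size $s$ and space at most $(1-5\eta)S$, some weights $\theta$ satisfy*
$$p_\theta(y\mid x)\ge e^{-\eta}Q(y\mid x)\qquad\text{for all }x,y.$$

The leading constant matters. Losing a factor of two in storage would put the benefit of doubling the network back into Theorem 7.

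## 4 Predictions: What Do Loss-Optimal Models Know?

Throughout this section, assume the hypotheses of Theorem 7 and write
$$\delta(t)=\sqrt{(\gamma+\varepsilon+2\zeta+mt/S)/2}.$$

**Prediction 1: Calibration holds across concepts and sizes.**

**Corollary 11.** *Let $\mathcal B$ be a family of at most $e^t$ collapsing functions, and $\Phi$ a family of at most $e^t$ functions $\phi(x,\theta,z)\in[0,1]$. Both are fixed before the world is drawn. Then*
$$\mathbb E\max_{B\in\mathcal B}\mathrm{ECE}_J(B)\le\delta(t+J\ln2),$$
$$\mathbb E\max_{\phi\in\Phi}\Big|\mathbb E_{\mathcal D_\omega}\big[\phi(x,\theta,y)-\mathbb E_{z\sim p_\theta(\cdot\mid x)}\phi(x,\theta,z)\big]\Big|\le\delta(t+\ln2).$$
*Pooled over worlds, each fixed $B$ also satisfies full calibration. If $Y$ is the one-hot encoding of $B_x(y)$, then*
$$\mathbb E\,\big\|\mathbb E[Y\mid\pi_x]-\pi_x\big\|_1\le2\delta(0).$$

The number of classes does not appear. One can take $\mathcal B$ to contain every concept with a description of at most $t=o(S/m)$ nats, regardless of running time. The second inequality gives weighted calibration in the sense of Gopalan et al. (2024), including tests restricted to subpopulations. Since the training rule is arbitrary, it may select the worst-calibrated near-minimizer in each world.

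**Prediction 2: The weights hold no hidden knowledge.**

**Corollary 12.** *Fix $B$ and advice $T$ of length $t$. Every classifier $\hat k(x,\theta,T)$ satisfies*
$$\Pr[\hat k=B_x(y)]\le\Pr[k^*=B_x(y)]+2\delta(t).$$

This covers probes, alternative prompts and unlimited search. A procedure fitted on $n$ further documents needs only $t=nm\ln m$. Independent random coins can be handled by conditioning on them.

**Prediction 3: Light post-training buys accuracy with overconfidence.** Let $p'$ be any model determined by $(\theta,T)$, with class distribution $\pi'_x$. Define
$$\mathrm{gain}=\mathbb E[\pi'_x(B_x(y))-\pi_x(B_x(y))],\qquad \mathrm{over}=\mathbb E[\|\pi'_x\|_2^2-\pi'_x(B_x(y))].$$
The first is the improvement in single-sample accuracy. The second measures how much more often $p'$ agrees with itself than with the truth.

**Corollary 13.** *For advice of length $t$,*
$$\Big|\mathrm{over}-\mathrm{gain}-\mathbb E\|\pi'_x-\pi_x\|_2^2\Big|\le3\delta(t).$$

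For reinforcement learning, take $T$ to be the training prompts and their finitely valued rewards. The conclusion holds for every objective and optimizer.

**Prediction 4: Chains of factual recall stay calibrated.** Example 4 is a chain of thought with exponentially many possible outcomes. When there are many relations, Corollary 11 shows that its final answer is calibrated. Intermediate steps alone therefore do not cause miscalibration. Nakkiran et al. tested chain-of-thought only on mathematics, so this suggests a new experiment.

## 5 Conclusion

In the two data models studied here, semantic calibration follows from near-optimal compression. If a network's answers could be improved from its weights alone, another network of the same size would have lower loss. A loss minimizer therefore knows what it knows in a precise sense: its samples express nearly all the predictive information in its weights.

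### 5.1 Limitations

**Optimization.** We assume nearly minimal population loss and do not analyze gradient descent. Allen-Zhu and Li (2024) measure about two stored bits per parameter, well below the precision of the weights. Remark 15 gives a bound for such networks.

**Architecture.** We need large depth and a large ratio $f/d$. The exponent $c$ is not optimized, and the bounds are not numerically informative at current sizes.

**Data.** The whole distribution must satisfy Definition 2 or 3. This excludes tasks whose main difficulty is computation, so we do not explain the observed miscalibration on mathematical reasoning. Nor do we prove the self-knowledge conjecture of Nakkiran et al. We reach its conclusion by a different mechanism.

## Appendix A: Additional Related Works

**Loss and calibration.** Błasiok et al. (2023) relate calibration to optimality under post-processing, and Nakkiran et al. extend this to semantic classes. Liu et al. (2019) bound calibration error by excess risk over the Bayes predictor. Our step (C) uses that idea, with the posterior given the weights as the comparison.

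Cao and Vempala (2025) show that next-token loss minimization defeats bounded tests on windows of future tokens. Dwork et al. (2021) and Dwork and Tankala (2025) construct predictors that pass tests larger than themselves, at a size depending on the data. Those results allow general distributions. We restrict the data and obtain computationally unbounded tests at a prescribed size.

**Facts and compression.** Arbitrary facts are central to Kalai and Vempala (2024), who assume calibration and deduce hallucination. Gu et al. (2025) model a trained network as an optimal learner under a mutual-information budget. Theorems 9 and 10 prove that loss minimizers meet this idealization in our settings, and Appendix C.4 extends their knapsack view to adaptive lookups.

Guo and Li (2026) prove a rate–distortion theorem for membership testing, in which optimal scores cannot separate facts from false positives. Wang et al. (2026) give a rate–distortion limit for recall error. The lower bound in Appendix C.2 is the classical converse argument.

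**Storage.** Nichani et al. (2025), Dugan et al. (2025) and Garcia et al. (2026) construct fact memories that are optimal up to logarithmic or constant factors. Their constructions are closer to trained networks than ours, but our argument needs leading constant one. Matching a counting bound this closely goes back to Lupanov (1958), and Harel et al. (2024) do so for memorization by binary-weight networks. Appendix C.3 draws on random coding, retrieval without stored keys (Dietzfelbinger and Pagh, 2008), and locally decodable compression (Makhdoumi et al., 2015).

## Appendix B: Extended Discussion and Remarks

**Remark 14 (The model can be far from the truth).** Appendix C.6 shows that the expected optimal loss is within $\varepsilon+\zeta$ of $\mathcal L_*+D(S)$. In Example 4,
$$D(S)=\max\{0,\ hb\ln2-2^{-a-b}S\}.$$
Take $S$ to be half the entropy of the database. The excess loss is then about $(hb\ln2)/2$, and doubling $S$ removes almost all of it. Bounds based on distance to the truth, or on the benefit of a larger network, are vacuous here. Theorem 7 still applies.

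**Remark 15 (Unused capacity).** Theorem 9(a) does not depend on the architecture. If $I(\omega;\theta)\le R$, it gives
$$\Delta\le\mathbb E\mathcal L_\omega(p_\theta)-\mathcal L_*-D(R+t+s)+\zeta.$$
So it also suffices that a network makes nearly optimal use of the information it does store.

**Remark 16 (Finite samples).** Mix every next-token distribution with the uniform distribution at weight $\varepsilon/m$. This raises the optimal loss by at most $2\varepsilon$, so Theorem 7 holds for the modified family with $3\varepsilon$ in place of $\varepsilon$. Each document now has loss at most $m\ln(m^2/\varepsilon)$. By Hoeffding's inequality and a union bound over the $e^S$ networks, empirical risk minimization on $S\cdot\mathrm{poly}(m/\varepsilon)$ documents is $\varepsilon$-optimal.

## Appendix C: Theory

### C.1 Quick Reference

- Theorem 9 is proved for named facts in C.2 and C.3, and for quoted facts in C.4.
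- Theorem 10 is proved in C.5, and Theorem 7 in C.6.
- The corollaries are proved in C.7.

We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use the following counting bound (Cover and Thomas, 2006, Theorem 11.1.3). The number of length-$F$ strings over $C$ symbols with a given empirical distribution $\mu$ is at least $(F+1)^{-C}e^{FH(\mu)}$.

**Lemma 17 (Rounding).** *Let $\lambda$ be a distribution on at most $n$ points, and let $0<\xi<1$. There is a distribution $\hat\lambda\ge(1-\xi)\lambda$ on the same points whose entries are positive multiples of some $2^{-b}>\xi/(2n)$.*

*Proof.* Choose $2^{-b}\in(\xi/(2n),\xi/n]$. Round each $(1-\xi)\lambda_i$ up to a positive multiple of $2^{-b}$. The sum is at most one. Add the remainder to any entry. ∎

### C.2 Named Facts: The Lower Bound

Round each frequency $\nu_i\ge\eta/F$ down to an integer power of $1+\eta$, and round the others to zero. Call the result $\tilde\nu_i$. Then
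$$\sum_i(\nu_i-\tilde\nu_i)\le2\eta.\tag{1}$$
The *type* of fact $i$ is $(\tilde\nu_i,k_i)$. Since $\ln F\le m\ln m$, there are $C=\mathrm{poly}(m/\eta)$ types. Let $\tau=(\tilde\nu,k)$ be the type of a uniformly random fact.

For a conditional distribution $Q(y\mid q)$, put
$$\ell_k(Q)=\mathbb E_{r_k}\ln\frac{r_k(y\mid q)}{Q(y\mid q)}\ge0,\qquad \mathcal L_*=\sum_i\nu_iH_{r_{k_i}}(y\mid q).$$
A model that uses $Q_e$ on name $e$ has loss $\mathcal L_*+\sum_e\nu_e\ell_{k_e}(Q_e)$. With the convention $0\cdot\infty=0$, define
$$D(R)=\inf\big\{F\,\mathbb E[\tilde\nu\,\ell_k(Q_U)]\ :\ F\,I(\tau;U)\le R\big\}.\tag{2}$$
The infimum is over finite-valued $U$ jointly distributed with $\tau$, and conditional distributions $Q_u$.

The function $D$ is nonnegative and nonincreasing. It is convex, because we can choose between two solutions with an independent coin and include that coin in $U$. The uniform mixture of the profiles shows that $D(0)\le\ln K\le m$.

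Let $\tau_e$ be the type matched to name $e$. The vector $(\tau_e)_e$ is uniform among the strings with its empirical distribution. The counting bound gives
$$\sum_eH(\tau_e\mid M)\ge H\big((\tau_e)_e\mid M\big)\ge FH(\tau)-C\ln(F+1)-I(\omega;M).$$
Choose $e$ uniformly and independently of $(\omega,M)$, and set $U=(e,M)$. Then $\tau_e$ has the law of $\tau$, and
$$F\,I(\tau_e;U)\le I(\omega;M)+C\ln(F+1).$$
Take $Q_U$ to be the posterior law of $y$ given $(e,q,M)$. Its expected loss is $H(y\mid x,M)$. Replacing $\nu$ by $\tilde\nu$ can only lower its excess over $\mathcal L_*$. Hence (2) proves Theorem 9(a) for every $s\ge C\ln(F+1)$. ∎

### C.3 Named Facts: The One-Probe Program

Fix any world and any $R\in[1,e^{2m}]$. Put $\Lambda=\ln(2K/\eta)>1$.

**Step 1: A small codebook.** Take a solution of (2) with value at most $D(R)+\eta$. To each value $u$ of positive probability associate the point
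$$\big(\text{law of }\tau\text{ given }U=u,\quad H(\tau\mid U=u),\quad \mathbb E[\tilde\nu\,\ell_k(Q_u)\mid U=u]\big).$$
These points lie in an affine space of dimension $C+1$. By Carathéodory's theorem, their mean is a convex combination of at most $C+2$ of them. So we may assume that $U$ has at most $C+2$ values, without changing the law of $\tau$, the information or the objective.

Set $b_u=F\,\mathbb E[\tilde\nu\mathbf 1\{U=u\}]$, so that $\sum_ub_u\le1$. The contribution of $u$ to the objective is $b_u\sum_k\lambda_k\ell_k(Q_u)$ for some distribution $\lambda$ on $[K]$. Write $r_\lambda=\sum_k\lambda_kr_k$. Then
$$\sum_k\lambda_k\ell_k(Q)=\sum_k\lambda_k\ell_k(r_\lambda)+\mathbb E_{r_\lambda}\ln\frac{r_\lambda(y\mid q)}{Q(y\mid q)}.$$
The last term is nonnegative.

Apply Lemma 17 to $\lambda$ with $\xi=\eta$, and replace $Q_u$ by the conditional distribution of $r_{\hat\lambda}$. By the chain rule, the last term is now at most $\mathrm{KL}(r_\lambda\|r_{\hat\lambda})\le-\ln(1-\eta)\le2\eta$. The objective is therefore at most $D(R)+3\eta$. Since $r_{\hat\lambda}\ge\hat\lambda_kr_k$, we also have
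$$0\le\ell_k(Q_u)\le\Lambda\qquad\text{for all }k,u.\tag{3}$$

**Step 2: Rare names need no storage.** Let $\mu$ be the law of $U$, and let $\mu_e$ be its conditional law given the type of $e$. Then $\sum_e\mathrm{KL}(\mu_e\|\mu)\le R$.

Apply Lemma 17 to $\mu$ with $\xi=\eta^3$ to obtain $\hat\mu$. Every entry of $\hat\mu$ is at least $e^{-\Lambda'}$, where $\Lambda'=\ln(2(C+2)/\eta^3)$.

Call $e$ *heavy* if $\tilde\nu_e\ge\eta^2/R$, and *light* otherwise. There are at most $R/\eta^2$ heavy names. The numbers $\kappa_e=\mathrm{KL}(\mu_e\|\hat\mu)$ satisfy $\kappa_e\le\mathrm{KL}(\mu_e\|\mu)+2\eta^3$, and so
$$\kappa_e\le\Lambda',\qquad \sum_{e\text{ heavy}}\kappa_e\le(1+2\eta)R.\tag{4}$$
For light names, Pinsker and Cauchy–Schwarz give
$$\sum_{e\text{ light}}\tilde\nu_e\mathrm{TV}(\mu_e,\hat\mu)\le\eta^3+\Big(\tfrac12\sum_{e\text{ light}}\tilde\nu_e\mathrm{KL}(\mu_e\|\mu)\Big)^{1/2}\le\eta^3+\frac{\eta}{\sqrt2}\le\eta.$$
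Define the target loss $a_e=\tilde\nu_e\mathbb E\,\ell_{k_e}(Q_u)$, where $u\sim\mu_e$ for heavy names and $u\sim\hat\mu$ for light names. By (3),
$$\sum_ea_e\le\min\{\Lambda,\ D(R)+3\eta+\eta\Lambda\}.\tag{5}$$

**Step 3: Balanced buckets.** Choose $w=\mathrm{poly}(m/\eta)$ so that names fit in $w$ bits, the entries of $\hat\mu$ are multiples of $2^{-w}$, and
$$\beta:=w\ln2\ge6(\Lambda'^2+1)/\eta^6.$$
Use $G=\lceil(1+10\eta)R/\beta\rceil$ buckets. Take the smallest field $\mathbb F_{2^n}$ with $2^n\ge\max(2^w,G/\eta)$. Hash names by evaluating a uniformly random polynomial of degree at most two, reading the value as an integer, and reducing modulo $G$. The resulting addresses are three-wise independent, and each address has probability at most $(1+\eta)/G$.

Call a bucket *balanced* if it has at most $N=\lfloor\beta/\eta^3\rfloor+1$ heavy names, and their $\kappa_e$ sum to at most $(1-2\eta)\beta$.

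Fix a name and condition on its address. By (4), the sum of $\kappa_{e'}$ over the other heavy names in that bucket has mean at most
$$\frac{(1+\eta)(1+2\eta)}{1+10\eta}\,\beta\le(1-4\eta)\beta.$$
Its variance is at most $\Lambda'\beta$. By Chebyshev, it exceeds $(1-3\eta)\beta$ with probability at most $\Lambda'/(\eta^2\beta)\le\eta$. The fixed name adds at most $\Lambda'\le\eta\beta$. The number of other heavy names in the bucket has mean at most $\beta/\eta^2$, so it exceeds $\beta/\eta^3$ with probability at most $\eta$.

Each name thus lies in an unbalanced bucket with probability at most $2\eta$. Fix a hash for which these buckets have total $\tilde\nu$-mass at most $2\eta$.

**Step 4: One seed per bucket.** Regard names as elements of $\mathbb F_{2^w}$. Let $\psi$ map a uniform field element to a sample of $\hat\mu$, by dividing its binary representations into intervals. Draw independent uniform polynomials $A_0,A_1$ of degree at most $N$. A seed $\sigma\in\mathbb F_{2^w}$ assigns the codeword
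$$u_\sigma(e)=\psi\big(A_0(e)+\sigma A_1(e)\big).$$
For a fixed seed, these values are $(N+1)$-wise independent with law $\hat\mu$. For two distinct seeds, the two entire functions are independent.

Fix a balanced bucket. Call $\sigma$ *good* if
$$\sum_e\tilde\nu_e\ell_{k_e}(Q_{u_\sigma(e)})\le(1+2\eta)\sum_ea_e\tag{6}$$
holds both for the sum over its heavy names and for the sum over its light names.

First suppose that the heavy codewords were drawn independently from their laws $\mu_e$. By Markov, their inequality (6) would hold with probability at least $2\eta/(1+2\eta)\ge\eta$. Consider the log-likelihood ratio
$$\iota=\sum_{e\text{ heavy in the bucket}}\ln\frac{\mu_e(u_e)}{\hat\mu(u_e)}.$$
Its mean is at most $(1-2\eta)\beta$. Each summand has second moment at most $\Lambda'^2+1$, since it is at most $\Lambda'$ and $v\ln^2v\le1$ on $[0,1]$. By Chebyshev,
$$\Pr[\iota>(1-\eta)\beta]\le\frac{N(\Lambda'^2+1)}{\eta^2\beta^2}\le\frac\eta2.$$
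Changing measure to independent samples of $\hat\mu$, the heavy inequality holds for a fixed seed with probability at least $(\eta/2)e^{-(1-\eta)\beta}$.

Conditional on all the heavy codewords of this seed, each light codeword still has law $\hat\mu$. By Markov, the light inequality has conditional probability at least $\eta$. There are $e^\beta$ seeds, so the expected number of good seeds is at least
$$\tfrac12\eta^2e^{\eta\beta}\ge1/\eta.$$
By pairwise independence and Chebyshev, there is no good seed with probability at most $\eta$.

Fix $A_0,A_1$ so that the balanced buckets without a good seed have total $\tilde\nu$-mass at most $\eta$. Store a good seed for each balanced bucket that has one, and any seed for the others.

**Step 5: Accounting.** By (1), (3), (5) and (6), the loss exceeds $\mathcal L_*$ by at most
$$(1+2\eta)\sum_ea_e+3\eta\Lambda+2\eta\Lambda\le D(R)+11\eta\Lambda.$$
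The space is $G\beta\le(1+10\eta)R+\beta$.

The first circuit hashes the name. The second computes $u=u_\sigma(e)$, looks up the mixture weights of $Q_u$, and evaluates that mixture's next-token distribution by exact rational arithmetic. On prefixes of probability zero it outputs the uniform distribution. The polynomials and the codebook are hardwired. Both circuits have size $\mathrm{poly}(m/\eta)$, which proves Theorem 9(b). ∎

### C.4 Quoted Facts

Let $\mathcal L_*$ be the generator's expected loss on the unquoted response tokens. Define
$$D(R)=\min\Big\{\sum_j\bar\nu_j(\ln2-I_j)\ :\ 0\le I_j\le\ln2,\ \sum_jI_j\le R\Big\}.$$
This function is convex, nonincreasing and at most $m$. The minimum is attained by filling the $I_j$ in rank order.

**Lower bound.** Expand $H(y\mid x,M)$ by the chain rule, as a sum over prefixes. An unquoted token is independent of $M$ given its prefix, so these tokens contribute exactly $\mathcal L_*$.

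Consider a prefix $u$ that requests address $j$. All its earlier addresses are smaller, so $\Pr[u\mid\omega]$ depends only on $\omega_{<j}$. The occurrence of $u$ is therefore independent of $(\omega_j,M)$ given $\omega_{<j}$.

Let $H_j\in[0,\ln2]$ be the entropy of $\omega_j$ conditional on the realized value of $(M,\omega_{<j})$. Conditioning further on $\omega_{<j}$ can only lower entropy, so $u$ contributes at least $\mathbb E[\Pr[u\mid\omega]H_j]$. Summing over prefixes gives
$$H(y\mid x,M)-\mathcal L_*\ge\sum_j\mathbb E[\nu_j(\omega)H_j]\ge\sum_j\bar\nu_j\,\mathbb EH_j-\zeta.$$
By the chain rule, the numbers $I_j=\ln2-\mathbb EH_j$ sum to $I(\omega;M)$. This proves Theorem 9(a).

**Upper bound.** Store the $\min(F,\lceil R/\ln2\rceil)$ highest-ranked bits, indexed by rank. Follow the generator on unquoted tokens, copy a quoted bit if it is stored, and guess uniformly otherwise. The space is at most $R+1$. The expected loss is
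$$\mathcal L_*+\ln2\sum_{j\text{ unstored}}\mathbb E\nu_j(\omega)\le\mathcal L_*+D(R)+\zeta.$$
This proves Theorem 9(b). ∎

**Verification of Example 4.** Order the bits by hop, then table entry, then position within the entry. Take $\bar\nu_j=2^{-a-b}$.

Let $\mu_i$ be the law of $e_i$ given the world, and put $v_i=\mathbb E\|\mu_i-\mathrm{unif}\|_2^2$. The entries of $g_i$ are independent and uniform, so
$$v_i\le2^{-a}\,\mathbb E\|\mu_{i-1}\|_2^2=2^{-a}(2^{-b}+v_{i-1}).$$
Since $v_0=0$, we get $v_i\le2^{-b}/(2^a-1)$. Cauchy–Schwarz then gives $\mathbb E\|\mu_i-\mathrm{unif}\|_1\le(2^a-1)^{-1/2}$. Each bit of $g_i(u,e)$ is quoted with probability $2^{-a}\mu_{i-1}(e)$. Summing over the bits gives the stated $\zeta$. ∎

### C.5 Proof of Theorem 10

**Registers.** We use some residual coordinates as registers. A block with zero attention and one neuron can write to a fresh register the ReLU of any signed sum of earlier registers, with bias in $\{-1,0,1\}$.

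This implements NOT as $\mathrm{ReLU}(1-v)$ and AND as $\mathrm{ReLU}(v+v'-1)$. It also copies and doubles nonnegative values, so it can turn an $n$-bit integer into a register value in $O(n)$ blocks. For integers $v,j$, it implements
$$\mathbf 1\{v\ge j\}=\mathrm{ReLU}(v-j+1)-\mathrm{ReLU}(v-j).$$

**Reading the prefix.** Use one-hot token and position embeddings. The first MLP computes the indicator of each (position, token) pair. The next attention layer has zero queries and keys, and averages these indicators into fresh registers. Each result is zero or at least $1/m$. Doubling $\lceil\log_2m\rceil$ times and applying $v\mapsto v-\mathrm{ReLU}(v-1)$ recovers the prefix as bits. Set all other attention matrices to zero, and evaluate the address circuit.

**Storing the table.** Let $\rho$ be the power of two in $[s/\eta,2s/\eta)$. Reserve a consecutive run of *memory blocks*. The coordinates that are not registers are *data coordinates*, and start at zero. Divide the data coordinates, and the neurons of each memory block, into aligned groups of $\rho$, ignoring remainders. We use two kinds of cell.

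- An *input cell* consists of the $\rho$ entries of $W_{\rm in}$ from one data coordinate to one group of neurons.
- An *output cell* consists of the $\rho$ entries of $W_{\rm out}$ from one neuron to one group of data coordinates.

The cells are disjoint. Each stores $\lfloor\rho\log_2|\mathcal A|/w\rfloor$ table words in base $|\mathcal A|$, which uses at least a $1-\eta$ fraction of its capacity.

**Gates.** Given neurons with distinct $n$-bit labels, keep $2n$ registers $z_{j,0},z_{j,1}\in\{0,Z\}$. Give the neuron labelled $u$ weight $-1$ from $z_{j,u_j}$ for each $j$. By setting these registers, a circuit can leave any subcube of labels *open*, or none, and subtract at least $Z$ from every other neuron. Single neurons and aligned groups are subcubes. Let $Z$ be the least power of two exceeding $4d\rho\,2^{3m}$.

We gate three sets of neurons separately.

1. Before the memory blocks, an *entry block* has one neuron per data coordinate. When open, it writes $1$ to that coordinate.
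2. Each memory neuron is labelled by its block and index. It also reads an offset register, and adds its output to one of $\rho$ accumulators according to its index modulo $\rho$.
3. After the memory blocks, an *exit block* has one neuron per data coordinate. When open, it adds $2^m$ to that coordinate's value and sends the result to a second bank of accumulators, again by index modulo $\rho$.

**Reading a cell.** For an input cell, open its data coordinate in the entry block, open its group of memory neurons, and set the offset to $2^m$. Each open memory neuron outputs its stored weight plus $2^m$, which is nonnegative. The first bank receives these $\rho$ values.

For an output cell, keep the entry block closed, open the cell's single memory neuron, and set the offset to $1$. That neuron outputs $1$ and so writes its outgoing weights to the data coordinates. Open the cell's group in the exit block. The second bank receives the stored weights plus $2^m$.

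In either case, every data coordinate has magnitude at most $3\rho\,2^{2m}$. Every pre-activation in the three sets is therefore below $Z$ before gating, and closed neurons do output zero.

Multiply the accumulators by $2^m$ to obtain integers, and identify the digits by comparison with the $|\mathcal A|$ possible values. A circuit selects the correct bank, extracts the word, and runs the program's second circuit.

**Producing logits.** Let $Q(a)$ be the resulting next-token probabilities. A circuit of size $\mathrm{poly}(s,\ln d)$ computes integers $n_a\ge0$ with $|n_a-d\ln(1+dQ(a))|\le1$. Output the logits $n_a/d$. Then
$$p_\theta(a)\ge e^{-2/d}\,\frac{1+dQ(a)}{|\mathcal V|+d}\ge e^{-(m+2)/d}Q(a).$$
Over at most $m$ tokens, the total factor is at least $e^{-\eta}$ when $c_1$ is large enough.

**Counting.** Since $\ln P\le m\le s$, the construction uses $s'=\mathrm{poly}(s/\eta)$ registers and non-memory blocks. For large enough $c_1$, the cells contain at least
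$$2(L-s')(d-s'-\rho)(f-\rho)\ge(1-3\eta)\,2Ldf$$
parameters. Also $P\le2Ldf+L(4d^2+f)+3md$, which gives $2Ldf\ge(1-\eta)P$. After the packing loss, the cells hold at least $(1-5\eta)S$ nats. ∎

### C.6 Proof of Theorem 7

Set $\eta=(\varepsilon/(100m))^2$, and take $s,\mathcal L_*,D$ from Theorem 9. For a sufficiently large absolute constant $c$, Theorem 10 applies and $s\le\eta S$.

Put $R=(1-16\eta)S$. Then $1\le S/2\le R\le e^{2m}$ and $(1+10\eta)R+s\le(1-5\eta)S$. Theorems 9(b) and 10 give
$$\mathbb E\min_{\theta'}\mathcal L_\omega(p_{\theta'})\le\mathcal L_*+D(R)+11\eta\ln(2m/\eta)+\eta+\zeta.\tag{7}$$
The pair $(\theta,T)$ takes at most $e^{S+t}$ values. Theorem 9(a) therefore gives
$$H(y\mid x,\theta,T)\ge\mathcal L_*+D(S+t+s)-\zeta.\tag{8}$$
Since $D$ is convex and takes values in $[0,m]$, we have $D(u)-D(v)\le m(v-u)/u$ for $0<u\le v$. Hence
$$D(R)-D(S)\le32\eta m,\qquad D(S)-D(S+t+s)\le\eta m+mt/S.\tag{9}$$
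By the definition of KL divergence,
$$\Delta=\mathbb E\mathcal L_\omega(p_\theta)-H(y\mid x,\theta,T).$$
Combining this with $\gamma$-optimality and (7)–(9) yields
$$\Delta\le\gamma+2\zeta+mt/S+\eta\big(11\ln(2m/\eta)+1+33m\big).$$
Using $\ln(2m/\eta)\le m+2/\sqrt\eta$, the last term is at most $22\sqrt\eta+45m\eta\le\varepsilon$. ∎

Taking $\theta$ to be an exact minimizer and $t=0$ in (7)–(9) also proves the loss estimate in Remark 14.

### C.7 Proofs of the Corollaries

Suppose that, for each $(x,\theta,T)$, a function $\phi(x,\theta,T,\cdot)$ takes values in an interval of length one. Let $z\sim p_\theta(\cdot\mid x)$. Theorem 7, Pinsker and Jensen give
$$\big|\mathbb E\phi(x,\theta,T,y)-\mathbb E\phi(x,\theta,T,z)\big|\le\mathbb E\,\mathrm{TV}(\bar p,p_\theta)\le\delta(t).\tag{10}$$

**Corollary 11.** Let $T$ specify the maximizing $B$ and the signs of the $J$ terms in Definition 1. It has at most $e^t2^J$ values. Let $\phi$ be $\mathbf 1\{B_x(\cdot)=k^*\}$ times the sign of the bin containing $\pi_x(k^*)$. The left side of (10) is then $\mathbb E\max_B\mathrm{ECE}_J(B)$.

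For the second inequality, let $T$ specify the maximizing member of $\Phi$ and its sign.

For the third, $\pi_x$ is a function of $(x,\theta)$. By Jensen, and because collapsing cannot increase total variation,
$$\mathbb E\|\mathbb E[Y\mid\pi_x]-\pi_x\|_1\le\mathbb E\|\mathbb E[Y\mid x,\theta]-\pi_x\|_1\le2\delta(0).\qquad∎$$

**Corollary 12.** Two applications of (10) give
$$\Pr[\hat k=B_x(y)]\le\mathbb E\pi_x(\hat k)+\delta(t)\le\mathbb E\pi_x(k^*)+\delta(t)\le\Pr[k^*=B_x(y)]+2\delta(t).\qquad∎$$

**Corollary 13.** By definition,
$$\mathrm{over}-\mathrm{gain}=\mathbb E\|\pi'_x\|_2^2+\mathbb E\big[(\pi_x-2\pi'_x)(B_x(y))\big].$$
The function in the last expectation takes values in $[-2,1]$. By (10), that expectation is within $3\delta(t)$ of $\mathbb E\langle\pi_x-2\pi'_x,\pi_x\rangle$. Adding $\mathbb E\|\pi'_x\|_2^2$ gives $\mathbb E\|\pi'_x-\pi_x\|_2^2$. ∎
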